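\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[toc,page]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\zbar}{\overline{z}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\ebar}{\overline{e}}
\newcommand{\spt}[1]{\mathrm{spt}(#1)}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Thm}{Theorem}[section]
\newtheorem*{Thm*}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Prbm}{Problem}
\newtheorem*{Prbm*}{Problem}
\newtheorem{Ex}{Example}

\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Monge solutions of the Gromov-Wasserstein problem with a low dimensional target}
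\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}\label{sec: intro}

\subsection{Introduction}
In the quadratic optimal transportation problem (QOT), the cost is integrated twice against the transport plan. The best known instance defines the Gromov-Wasserstein distance, or $L^p$ distortion distance, between two metric measure spaces $(X,d_X,\mu)$ and $(Y,d_Y,\nu)$ (\cite{Memoli}, \cite{Sturm}).
\begin{Prbm*}[GW]
\begin{equation*}
\inf_{\pi \in \Pi(\mu,\nu)} \iint \left| d_X(x,\xbar) - d_Y(y,\ybar) \right|^p d\pi(x,y) d\pi(\xbar,\ybar).
\end{equation*}
\end{Prbm*}
Jeong \cite{Jeong} was led to QOT by dimension reduction. There $X$ carries high dimensional data, $Y$ is a space of low dimension in which the data are displayed, and the object of interest is a map $T:X \to Y$. He proves that optimal plans exist, shows that an optimal plan $\pi$ is cyclically monotone for the averaged cost $c_\pi = \int c(\cdot,\zbar)d\pi(\zbar)$, and leaves open whether $\pi$ is induced by a map. For the Gromov-Wasserstein problem, the question of optimal maps was raised by Sturm \cite[Challenge 3.6]{Sturm} and by M\'emoli and Needham \cite{MN}.

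In classical optimal transportation (OT), maps are obtained from the twist condition. That condition is of little help here. The cost $c_\pi$ depends on the unknown plan, and no smooth cost on a closed manifold $X$ is twisted. To our knowledge, the theorems available for general marginals concern polynomial costs in Euclidean spaces, such as those built from inner products or \emph{squared} distances, for which $c_\pi$ lies in an explicit finite dimensional family (\cite{DLV}, \cite{Elliptical}). They do not apply to Problem (GW), even when $X$ and $Y$ are Euclidean.

The goal of this paper is to show that a sufficient drop in dimension is itself enough to produce a map.

\begin{Thm*}[Monge solutions, rough statement]
Let $X$ be a compact subset of a complete Riemannian manifold of dimension $n \geq 2$, let $\mu$ be absolutely continuous, and let $k = \lceil n/2 \rceil$. Let $Y$ be either a compact metric space whose $k$-dimensional Hausdorff measure is zero, or a compact subset of a Riemannian manifold of dimension at most $k$. Then for every $\nu$ and every $p \geq 2$, every solution of Problem (GW) is induced by a map.
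\end{Thm*}

For instance, the theorem applies from any dimension $n \geq 3$ to the plane or to a surface. No curvature, symmetry or genericity is assumed. The full statement, Theorem \ref{thm: main}, covers local minimizers and a wider class of costs. In particular it allows an additional linear term $\int f d\pi$, as in the fused Gromov-Wasserstein problem \cite{Fused}. In that class the number $\lceil n/2 \rceil$ is the exact critical dimension.

\begin{Thm*}[Sharpness, rough statement]
For every $n \geq 2$ there is a fused Gromov-Wasserstein problem with $p=2$, from an absolutely continuous measure on $[0,1]^n$ to a compact metric space of Hausdorff dimension $\lceil n/2 \rceil$, whose only solution sends almost every point to two different places.
\end{Thm*}

The example uses the linear term. We do not know whether the dimension bound can be improved for Problem (GW) without it.

Let us describe where the factor $1/2$ comes from. Suppose that an optimal plan sends the points $x$ of a set of positive measure to two destinations $y$ and $y'$. If $Y$ has dimension $m$, then for each destination there are at least $n-m$ directions in which $x$ can be moved for free, to second order, as far as the cost $c_\pi$ is concerned. If $2m<n$, some direction is free for both. We move the mass going to $y$ forward in this direction and the mass going to $y'$ backward. The marginals do not change, and the quadratic term, which $c_\pi$ does not see, strictly lowers the total cost. In the endpoint case of manifold targets, a single exchange is replaced by a cycle of exchanges.

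The rest of the paper is arranged as follows. Section \ref{sec: qOT} sets up the problem and compares it with earlier work. Section \ref{sec: prop} studies the second order behavior of $c_\pi$ along an optimal plan. Section \ref{sec: monge} proves the main theorem, and Section \ref{sec: sharp} constructs the example. The appendices collect the classical facts that we use and give the proof of Lemma \ref{lem: stability}.

\subsection{Notations}
$X$ and $Y$ are compact metric spaces with Borel probability measures $\mu$ and $\nu$. Points of $Z = X \times Y$ are written $z=(x,y)$ and $\zbar=(\xbar,\ybar)$. $\Pi(\mu,\nu)$ is the set of probability measures on $Z$ with marginals $\mu$ and $\nu$, and $\Sigma(0,0)$ is the set of finite signed measures on $Z$ whose two marginals vanish. $\Haus^j$ is the $j$-dimensional Hausdorff measure, and $|E|$ is the Lebesgue measure of a set $E$. For a function $g$ of two points, its \emph{mixed difference} over the pairs $(z_0,z_1)$ and $(\zbar_0,\zbar_1)$ is
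\begin{equation*}
\square g = g(z_1,\zbar_1) - g(z_1,\zbar_0) - g(z_0,\zbar_1) + g(z_0,\zbar_0).
\end{equation*}
The letter $C$ denotes positive constants which may change from line to line.

\section{Quadratic transportation problem with a distortion cost}\label{sec: qOT}

\subsection{Distortion costs}
Throughout, $X$ is a compact subset of a smooth manifold $M$ without boundary, of dimension $n \geq 2$, and $\mu$ is absolutely continuous in local coordinates. The distance $d_X$ is either the distance of a complete Riemannian metric on a connected $M$, or the Euclidean distance of a space in which $M$ is smoothly embedded.

\begin{Def}\label{def: cost}
A \emph{distortion cost} of exponent $q \geq 1$ is a function
\begin{equation*}
c(z,\zbar) = c^0(z,\zbar) + f(z) + f(\zbar), \qquad c^0(z,\zbar) = L\left( d_X(x,\xbar)^q, d_Y(y,\ybar)^q \right),
\end{equation*}
with the following properties. The function $L \in C^2([0,\infty)^2)$ satisfies
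\begin{equation}\label{eqn: sign}
\partial_1 L(0,b) < \partial_1 L(0,0) \quad \textrm{for all } b>0.
\end{equation}
The functions $f$, $D_x f$ and $D_x^2 f$ are continuous on $M \times Y$, and $D_x f$ is Lipschitz in $y$, locally uniformly in $x$.
\end{Def}

\begin{Ex}\label{ex: costs}
For $p \geq 2$, the function $L(a,b)=|a-b|^p$ is $C^2$ and $\partial_1 L(0,b) = -pb^{p-1}$. Hence $|d_X^q - d_Y^q|^p$ is a distortion cost, and $q=1$ gives Problem (GW). Adding $f$ gives the fused problem. The choice $q=2$ and $L(a,b) = (e^{-a}-e^{-b})^2$ compares Gaussian affinities on the two spaces.
\end{Ex}

We write $\C(\pi) = \iint c \, d\pi d\pi$ and consider the two formulations of \cite{Jeong}.

\begin{Prbm}\label{prbm: monge}
Minimize $\C((\id \times T)_\sharp \mu)$ over the Borel maps $T:X \to Y$ with $T_\sharp \mu = \nu$.
\end{Prbm}

\begin{Prbm}\label{prbm: kant}
Minimize $\C(\pi)$ over $\pi \in \Pi(\mu,\nu)$.
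\end{Prbm}

Their minimizers are called \emph{Monge solutions} and \emph{Kantorovich solutions}. The latter exist because $\C$ is weakly continuous and $\Pi(\mu,\nu)$ is weakly compact. We call $\pi$ a \emph{local solution} if it minimizes $\C$ in some total variation neighborhood of $\pi$ in $\Pi(\mu,\nu)$.

\subsection{Comparison with earlier results}

\subsubsection{Polynomial costs and symmetric spaces}
For absolutely continuous sources in Euclidean space, and targets in a Euclidean space of no larger dimension, Dumont, Lacombe and Vialard \cite{DLV} obtain an optimal map for the inner product cost. For the cost $(|x-\xbar|^2-|y-\ybar|^2)^2$ they obtain an optimal plan on at most two graphs. For the latter cost, it is shown in \cite{Elliptical} that every optimal plan is a map when the source has the larger dimension. For that particular cost, this is a wider range of dimensions than ours. For Problem (GW) with $p=2$, explicit optimal maps are known between geodesic spheres with special marginals \cite{Spheres}.

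\subsubsection{Problems with a free target measure}
Murray and Pickarski \cite{MurrayPickarski} prove that optimal plans are maps for a class of dimension reduction problems in which $\nu$ is not prescribed. See also \cite{BeierEckstein} for finite targets with free weights. The use of localized variations to rule out splitting in a quadratic problem is found in \cite{MurrayPickarski}. When $\nu$ is free, mass can simply be transferred from one destination to another. In our problem each transfer must be compensated, and the dimension of $Y$ controls the price of the compensation.

\subsubsection{Classical optimal transportation and positive semi-definite costs}
Classical OT between unequal dimensions is studied under the twist condition by McCann and Pass \cite{McCannPass}. Lemma \ref{lem: rank} below is a metric version of the rank considerations in that theory. For costs that are positive semi-definite on $\Sigma(0,0)$, Jeong \cite{Jeong} shows that $c_\pi$-cyclical monotonicity characterizes the solutions. The next example shows that this first order condition cannot give our theorem, and that the sign in \eqref{eqn: sign} matters.

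\begin{Ex}
Let $X \subset \R^n$, $Y = \{0,1\}$ and $\nu = \frac12(\delta_0+\delta_1)$. Every plan has the form $\mu \otimes \nu + \tau \otimes (\delta_0-\delta_1)$, where $\tau$ has total mass zero. For $c = \pm |x-\xbar| |y-\ybar|$, its total cost is
\begin{equation*}
\C(\mu \otimes \nu) \mp 2\iint |x-\xbar| d\tau d\tau.
\end{equation*}
The double integral is negative unless $\tau=0$, by \eqref{eqn: kernel}. With the upper sign, the cost is positive semi-definite and its only solution is $\mu \otimes \nu$, although $Y$ has dimension zero. With the lower sign, we have a distortion cost. The plan $\mu \otimes \nu$ still satisfies the first order condition, since there is no term linear in $\tau$, but it is now the maximizer.
\end{Ex}

\section{Properties of local solutions}\label{sec: prop}
In this section and the next one, $c$ is a distortion cost and $\pi$ is a local solution.

\subsection{The slack function}
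Define $c_\pi(x,y) = \int c(x,y,\zbar) d\pi(\zbar)$ on $M \times Y$. For $\sigma \in \Sigma(0,0)$ we have
\begin{equation}\label{eqn: expansion}
\C(\pi+\sigma) - \C(\pi) = 2\int c_\pi d\sigma + \iint c^0 d\sigma d\sigma.
\end{equation}
Taking $\sigma = \epsilon(\pi'-\pi)$ and $\epsilon \to 0$, we see that $\pi$ is optimal for the classical problem with cost $c_\pi$. By Kantorovich duality, there are continuous functions $\psi$ on $Y$ and $\phi(x) = \min_y \{c_\pi(x,y)-\psi(y)\}$ such that the \emph{slack function}
\begin{equation*}
s(x,y) = c_\pi(x,y) - \phi(x) - \psi(y) \geq 0
\end{equation*}
vanishes on $\spt{\pi}$. Then \eqref{eqn: expansion} gives
\begin{equation}\label{eqn: optimality}
2\int s \, d\sigma + \iint c^0 d\sigma d\sigma \geq 0
\end{equation}
for every $\sigma \in \Sigma(0,0)$ of small total variation with $\pi+\sigma \geq 0$.

The function $s$ need not be smooth. It does have enough regularity in $x$ for our purpose.

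\begin{Lem}\label{lem: taylor}
Each point of $X$ lies in a coordinate ball $B$ with the following properties.
\begin{enumerate}
\item[(1)] $s(\cdot,y) - s(\cdot,\tilde y)$ is Lipschitz on $B$ with constant at most $C d_Y(y,\tilde y)$.
\item[(2)] For almost every $x \in B$, all the functions $s(\cdot,y)$, $y \in Y$, have a second order Taylor expansion at $x$.
\end{enumerate}
\end{Lem}
\begin{proof}
(1) follows from the boundedness of $\partial_1\partial_2 L$ on compact sets and the assumption on $D_x f$.

(2): Following the terminology for differences of convex functions \cite{VZ}, say that $g$ is \emph{controlled} by $U$ if $U+g$ and $U-g$ are both convex. For continuous functions, this means that $|\Delta^2 g| \leq \Delta^2 U$ for all symmetric second differences $\Delta^2$.

Take $B$ as in Lemma \ref{lem: distance} and let $u = d_X(\cdot,\xbar)^q$. For one choice of sign, $\pm u + C|x|^2$ is convex on $B$, so $u$ is controlled by $\pm u + 2C|x|^2$. As $u$ is Lipschitz, for $\ell \in C^2$ and a second difference of step $\zeta$ we have
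\begin{equation*}
|\Delta^2 \ell(u)| \leq \|\ell'\|_\infty |\Delta^2 u| + C\|\ell''\|_\infty |\zeta|^2.
\end{equation*}
Apply this to $\ell = L(\cdot,d_Y(y,\ybar)^q)$ and to differences of two such functions, integrate against $\pi$, and add a multiple of $|x|^2$ to account for $f$. We obtain a finite convex function $U$ on $B$ and a modulus of continuity $\omega$ such that $c_\pi(\cdot,y)$ is controlled by $U$, and $c_\pi(\cdot,y)-c_\pi(\cdot,\tilde y)$ is controlled by $\omega(d_Y(y,\tilde y))U$. In particular, $\phi-U$ is concave, being an infimum of concave functions.

Let $\{y_j\}$ be dense in $Y$. By Alexandrov's theorem, $U$, $\phi$ and all the $c_\pi(\cdot,y_j)$ have second order expansions at almost every $x$. Fix such an $x$. If $g$ is controlled by $\eta U$, then the two convex functions $\eta U \pm g$ are differentiable at $x$, because their sum is. Both lie above their tangent planes, so
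\begin{align*}
|g(x+\zeta)-g(x)-Dg(x)\zeta| &\leq \eta \left( U(x+\zeta)-U(x)-DU(x)\zeta \right) \\
&\leq \eta \, C_x |\zeta|^2.
\end{align*}
Thus the first order remainder of $c_\pi(\cdot,y)$ at $x$, divided by $|\zeta|^2$, is a uniform limit of the corresponding quotients for the $c_\pi(\cdot,y_j)$ as $y_j \to y$. Hence $c_\pi(\cdot,y)$ also has a second order expansion at $x$.
\end{proof}

\subsection{Splittings and their rank}
If $\pi$ is not induced by a map, its conditional measures may have no atoms. We therefore use an auxiliary variable $t \in [0,1]$ to select two destinations. For $e=(x,t)$ we write $x(e)=x$.

\begin{Def}\label{def: splitting}
A \emph{splitting} of $\pi$ consists of a compact set $E \subset (B \cap X) \times [0,1]$ with $|E|>0$, where $B$ is as in Lemma \ref{lem: taylor}, continuous maps $T,T':E \to Y$ with disjoint images, and continuous fields $Q,Q'$ of symmetric $n \times n$ matrices on $E$. We require that for some $\kappa>0$,
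\begin{equation}\label{eqn: domination}
\kappa \, (x,T)_\sharp de\lfloor_E + \kappa \, (x,T')_\sharp de\lfloor_E \leq \pi,
\end{equation}
and that, uniformly in $e \in E$ as $\zeta \to 0$,
\begin{equation}\label{eqn: taylor}
\begin{aligned}
s(x(e)+\zeta,T(e)) &= \tfrac12 \langle Q(e)\zeta,\zeta \rangle + o(|\zeta|^2), \\
s(x(e)+\zeta,T'(e)) &= \tfrac12 \langle Q'(e)\zeta,\zeta \rangle + o(|\zeta|^2).
\end{aligned}
\end{equation}
\end{Def}

Replacing $E$ by a compact subset of positive measure gives another splitting. We refer to this as \emph{shrinking} $E$.

\begin{Lem}\label{lem: splitting}
Suppose that $\pi$ is not induced by a map, and let $Y_0$ be a Borel set with $\nu[Y_0]=1$. Then $\pi$ has a splitting for which $T$ and $T'$ take values in $Y_0$.
\end{Lem}
\begin{proof}
The conditional measures $\pi_x$ fail to be Dirac masses on a set of positive measure. Since $Y$ is separable, there are disjoint closed balls $V,V' \subset Y$, a number $\kappa>0$, and a Borel set $A \subset B \cap X$ with $|A|>0$, such that $\frac{d\mu}{dx}\pi_x[V] \geq \kappa$ and $\frac{d\mu}{dx}\pi_x[V'] \geq \kappa$ on $A$. Choose Borel maps $T:A \times [0,1] \to V$ and $T':A \times [0,1] \to V'$ so that $T(x,\cdot)$ and $T'(x,\cdot)$ push $dt$ forward to the normalized restrictions of $\pi_x$ to $V$ and $V'$. Then \eqref{eqn: domination} holds for $A \times [0,1]$.

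For almost every $e$, the point $(x(e),T(e))$ belongs to $\spt{\pi} \cap (X \times Y_0)$. The nonnegative function $s(\cdot,T(e))$ then vanishes at $x(e)$, and Lemma \ref{lem: taylor} gives the expansion in \eqref{eqn: taylor}. The same holds for $T'$. The theorems of Lusin and Egorov provide a compact set of positive measure on which $T,T',Q,Q'$ are continuous and the expansions are uniform.
\end{proof}

\begin{Lem}\label{lem: rank}
Suppose that $\rank Q \geq j \geq 1$ on a subset of $E$ of positive measure.
\begin{enumerate}
\item[(1)] We have $\Haus^j(T(E))>0$.
\item[(2)] Suppose also that $Y$ is a subset of a Riemannian manifold of dimension $j$. After shrinking $E$, there are $C^1$ coordinates $\xi=(\xi_1,\dots,\xi_n)$ near $x(E)$ and smooth coordinates near $T(E)$ in which $T = (\xi_1,\dots,\xi_j)$ on $E$.
\end{enumerate}
\end{Lem}
\begin{proof}
Shrink $E$ so that $\rank Q \geq j$ on $E$, and let $Q_0$ be the value of $Q$ at a density point. Given $\eta>0$, we can shrink $E$ around this point so that
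\begin{equation*}
\left| s(x(e)+\zeta,T(e)) - \tfrac12 \langle Q_0\zeta,\zeta \rangle \right| \leq \eta|\zeta|^2
\end{equation*}
for all $e \in E$ and $|\zeta| \leq 2\,\mathrm{diam}\,E$. Let $e,\tilde e \in E$, and put $x=x(e)$, $\tilde x = x(\tilde e)$ and $g = s(\cdot,T(e))-s(\cdot,T(\tilde e))$. For $|\zeta| = |\tilde x-x|$ we get
\begin{equation*}
\left| g(x+\zeta)-g(x) - \langle Q_0(\tilde x-x),\zeta \rangle \right| \leq 6\eta|\zeta|^2.
\end{equation*}
Lemma \ref{lem: taylor} (1) then yields
\begin{equation*}
|Q_0(\tilde x-x)| \leq C d_Y(T(e),T(\tilde e)) + 6\eta|\tilde x-x|.
\end{equation*}
Choose $j$ orthonormal eigenvectors of $Q_0$ with nonzero eigenvalues, and let $w:\R^n \to \R^{n-j}$ be the projection onto their orthogonal complement. If $\eta$ is small compared with these eigenvalues, then
\begin{equation*}
|\tilde x-x| \leq C\left( d_Y(T(e),T(\tilde e)) + |w(\tilde x)-w(x)| \right).
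\end{equation*}
So there is a Lipschitz map $\Xi$ with $x(e) = \Xi(T(e),w(x(e)))$ on $E$.

(1): Each slice $x(E) \cap \{w = w_0\}$ is a Lipschitz image of a subset of $T(E)$. If $\Haus^j(T(E))=0$, then all the slices are null, and Fubini's theorem contradicts $|E|>0$.

(2): Shrink $E$ so that $T(E)$ lies in a small coordinate ball, and extend $\Xi$ to a Lipschitz map from $\R^n$ to $\R^n$. Outside a null set, $\R^n$ is covered by countably many Borel sets on each of which $\Xi$ agrees with a $C^1$ map $\Xi_i$. The image under $\Xi$ of that null set is null, and so is the set of critical values of each $\Xi_i$. The regular points of $\Xi_i$ are covered by countably many open sets on which it is a diffeomorphism. Hence, after shrinking $E$, we have $(T(e),w(x(e))) = \Xi_i^{-1}(x(e))$ on $E$ for a single local inverse $\Xi_i^{-1}$. We take $\xi = \Xi_i^{-1}$.
\end{proof}

\section{Monge solutions for the distortion costs}\label{sec: monge}
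So far we have only used that $\pi$ is optimal for $c_\pi$. We now use the quadratic term in \eqref{eqn: optimality}.

\begin{Prop}\label{prop: second variation}
A local solution has no splitting of either of the following kinds.
\begin{enumerate}
\item[(A)] $\ker Q \cap \ker Q' \neq \{0\}$ at every point of $E$.
\item[(B)] $q<2$, $Y$ is a subset of a Riemannian manifold of dimension $m<n$, $T=(\xi_1,\dots,\xi_m)$ in coordinates as in Lemma \ref{lem: rank} (2), and $\ker Q' \neq \{0\}$ at every point of $E$.
\end{enumerate}
\end{Prop}
\begin{proof}
We treat the two cases together. In case (A), let $\xi=x$. We write the points of $E$ as $e=(\xi,t)$ and use the Lebesgue measure in these variables, which only changes $\kappa$ in \eqref{eqn: domination}. For $b \in \R^n$ we write $e+b = (\xi+b,t)$. In case (B), we may assume that $T(E)$ lies in a ball on which Lemma \ref{lem: distance} (1) holds for $d_Y$.

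Two constants $c_*,C_*>0$ will appear below. They depend on the cost, the splitting and the coordinates, and they remain valid when $E$ is shrunk. We may therefore assume from the beginning that the diameter $R$ of $x(E)$ satisfies $C_*R < c_*/2$.

\medskip
\emph{Step 1. The directions.} We choose $N \geq 1$, distinct vectors $o_1,\dots,o_N \in \R^n$, a compact set $P$ with $|P|>0$ and $P+o_i \subset E$, and continuous fields $b_i:P \to \R^n$ with $\sum_i |b_i|^2=1$. Given these, we write
\begin{equation*}
x_i(e) = x(e+o_i), \qquad v_i(e) = D_\xi x(e+o_i)\, b_i(e).
\end{equation*}

In case (A), take $N=1$, $o_1=0$ and $b_1 \in \ker Q \cap \ker Q'$.

In case (B), take $N=m+1$. Choose distinct $o_i \in \{0\} \times \R^{n-m}$ so small that $P=\bigcap_i (E-o_i)$ has positive measure. Let $\hat b_i \in \R^m \times \{0\}$ denote the projection of $b_i$. We require
\begin{equation}\label{eqn: directions}
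v_i(e) \in \ker Q'(e+o_i), \qquad \sum_{i=1}^N \hat b_i(e) = 0.
\end{equation}
This is possible because each kernel contains a nonzero vector, and any $m+1$ vectors in $\R^m$ are linearly dependent.

In both cases the fields can be selected measurably, and they become continuous after we pass to a compact subset of $P$ of positive measure. Fix a density point $e_0 \in P$, and let $P_r$ be the intersection of $P$ with the cube of side $r$ centered at $e_0$.

\medskip
\emph{Step 2. The competitor.} Fix a small $r$. Partition $P_r$ into finitely many Borel sets of small diameter. Replace each by a compact subset of almost the same measure, and on it freeze $(b_1,\dots,b_N)$ at its value at one point. Let $P'$ be the union of these compact sets. We keep the notation $b_i$ for the frozen fields and define $v_i$ from them as before. The relation $\sum_i \hat b_i=0$ is preserved.

For $h>0$ and $e \in P'$, define
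\begin{equation*}
e_i = e+o_i+h\sum_{j<i}\hat b_j(e), \qquad \tilde e_i = e_i+h\,b_i(e), \qquad e_{N+1}=e_1.
\end{equation*}
In case (A) the sum is empty. Let $P'_h$ be the set of $e \in P'$ for which all $e_i$ and $\tilde e_i$ lie in $E$. The maps $e \mapsto e_i$ and $e \mapsto \tilde e_i$ are translations on finitely many disjoint compact sets. Hence they are injective and measure preserving for small $h$, and $|P' \setminus P'_h| \to 0$ as $h \to 0$. Put $\sigma = \sigma^X+\sigma^Y$, where
\begin{align*}
\sigma^X &= \int_{P'_h} \sum_{i=1}^N \left( \delta_{x(\tilde e_i)}-\delta_{x(e_i)} \right) \otimes \left( \delta_{T(e_i)}-\delta_{T'(\tilde e_i)} \right) de, \\
\sigma^Y &= \int_{P'_h} \sum_{i=1}^N \delta_{x(\tilde e_i)} \otimes \left( \delta_{T(e_{i+1})}-\delta_{T(e_i)} \right) de.
\end{align*}
Both measures belong to $\Sigma(0,0)$, and $\sigma^Y=0$ in case (A). The measure $\sigma$ removes mass at $(x(e_i),T(e_i))$ and $(x(\tilde e_i),T'(\tilde e_i))$, and adds mass at $(x(\tilde e_i),T(e_{i+1}))$ and $(x(e_i),T'(\tilde e_i))$. By \eqref{eqn: domination}, $\pi+\epsilon\sigma \geq 0$ for $\epsilon=\kappa/N$. The total variation of $\sigma$ is at most $4N|P_r|$, so for small $r$ the inequality \eqref{eqn: optimality} gives
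\begin{equation}\label{eqn: test}
2\int s\,d\sigma + \epsilon \iint c^0 d\sigma d\sigma \geq 0.
\end{equation}
We will divide by $h^2$ and let $h \to 0$, then refine the partition, and finally let $r \to 0$.

\medskip
\emph{Step 3. The linear term.} Since $s$ vanishes where mass is removed,
\begin{equation*}
\int s\,d\sigma = \int_{P'_h} \sum_{i=1}^N \Big( s(x(\tilde e_i),T(e_{i+1})) + s(x(e_i),T'(\tilde e_i)) \Big) de.
\end{equation*}
We have $x(\tilde e_i)-x(e_i) = hv_i+o(h)$. By \eqref{eqn: taylor}, the second summand is $\frac{h^2}{2}\langle Q'(e+o_i)v_i,v_i \rangle + o(h^2)$. In case (A), the first summand is $\frac{h^2}{2}\langle Q(e)v_1,v_1 \rangle + o(h^2)$. In case (B), $\tilde e_i$ and $e_{i+1}$ have the same first $m$ coordinates, where for $i=N$ we use $\sum_j \hat b_j=0$. So $T(e_{i+1})=T(\tilde e_i)$, and the first summand is zero. The unfrozen fields lie in the relevant kernels. Therefore $\lim_{h \to 0} h^{-2}\int s\,d\sigma$ tends to zero as the partition is refined, with $r$ fixed.

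\medskip
\emph{Step 4. The interaction of $\sigma^X$ with itself.} For $\ell \in C^2$ and a real function $g$ of two points, Taylor's formula gives
\begin{equation}\label{eqn: chain}
\square\, \ell(g) = \ell'(g_0)\,\square g + O\left( \|\ell''\|_\infty (\mathrm{osc}\, g)^2 \right),
\end{equation}
where $g_0$ is one of the four values of $g$ and $\mathrm{osc}\,g$ is their oscillation. Let $u = d_X^q$, and consider two pairs of points within $O(h)$ of $x$ and of $\xbar$. By Lemma \ref{lem: distance}, we have $|\square u| \leq Ch^2(|x-\xbar|+h)^{q-2}$. Also $\mathrm{osc}\,u \leq Ch(|x-\xbar|+h)^{q-1}$. Thus, uniformly for bounded $b \geq 0$,
\begin{equation*}
\square L(u,b) = \partial_1 L(0,b)\,\square u + O\left( h^2(|x-\xbar|+h)^{2q-2} \right).
\end{equation*}
Put $\lambda(y,\ybar) = \partial_1 L(0,d_Y(y,\ybar)^q)$ and
\begin{align*}
\beta(e,\ebar) ={}& \lambda(T(e),T(\ebar)) + \lambda(T'(e),T'(\ebar)) \\
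&- \lambda(T(e),T'(\ebar)) - \lambda(T'(e),T(\ebar)).
\end{align*}
The function $\beta$ is continuous on $E \times E$. By \eqref{eqn: sign} and compactness, $\beta(e,e)$ has a positive lower bound.

Since $q \geq 1$ and $n \geq 2$, the function $|x-\xbar|^{q-2}$ is locally integrable. We can therefore use dominated convergence, first as $h \to 0$ and then as the partition is refined. The resulting upper limit of $h^{-2}\iint c^0 d\sigma^X d\sigma^X$ is at most
\begin{equation}\label{eqn: main term}
\sum_{i,j=1}^N \iint_{P_r \times P_r} \Big( \beta_{ij}\, D_xD_{\xbar}u(x_i,\xbar_j)[v_i,\vbar_j] + C|x_i-\xbar_j|^{2q-2} \Big) de\,d\ebar.
\end{equation}
Here the fields are the unfrozen ones, a bar means evaluation at $\ebar$, and $\beta_{ij} = \beta(e+o_i,\ebar+o_j)$.

Terms with $i \neq j$ occur only in case (B). Their integrands stay bounded as $r \to 0$ because $o_i \neq o_j$. As $q<2$, they contribute $o(r^{q-2}|P_r|^2)$.

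Consider a term with $i=j$. The part containing $|x_i-\xbar_i|^{2q-2}$ is again $o(r^{q-2}|P_r|^2)$. For the other part, rescale the cube to unit size and use \eqref{eqn: mixed hessian} and the fact that $e_0$ is a density point. After division by $r^{q-2}|P_r|^2$, this part converges to
\begin{equation*}
-q\,\beta(e_0+o_i,e_0+o_i) \iint_{[0,1]^n \times [0,1]^n} |\zeta|^{q-2}\left( |v|^2+(q-2)\frac{\langle \zeta,v \rangle^2}{|\zeta|^2} \right) d\xi\,d\overline{\xi},
\end{equation*}
where $v=v_i(e_0)$, $\zeta = D_\xi x(e_0+o_i)(\xi-\overline{\xi})$, and the inner product is the Riemannian one at $x_i(e_0)$. The expression in parentheses is at least the squared length of the component of $v$ orthogonal to $\zeta$. As $n \geq 2$, the limit is at most $-c_*|b_i(e_0)|^2$. The constant $c_*>0$ depends only on $n$, $q$, the lower bound for $\beta(e,e)$, and bounds for the metric and for $(D_\xi x)^{\pm1}$. Summing over $i$, we find that \eqref{eqn: main term} is at most
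\begin{equation}\label{eqn: gain}
(-c_*+o(1))\, r^{q-2}|P_r|^2 \quad \textrm{as } r \to 0.
\end{equation}
In case (A), this and Step 3 contradict \eqref{eqn: test}.

\medskip
\emph{Step 5. The terms with $\sigma^Y$.} We are in case (B), where $T(e_i)$ and $T(e_{i+1})$ are within $O(h)$ of each other. In $\iint c^0 d\sigma^X d\sigma^Y$, one difference acts only on the first argument of $L$ and the other only on the second. Hence this integral is $O(h^2|P_r|^2)$.

Since $\sigma^Y$ has zero $Y$-marginal, in $\iint c^0 d\sigma^Y d\sigma^Y$ we can replace $L(a,\cdot)$ by $\ell = L(a,\cdot)-L(0,\cdot)$. Here $a=d_X^q \leq CR$, so $|\ell'| \leq CR$ and $|\ell''| \leq C$. By \eqref{eqn: chain}, each mixed difference in this integral is bounded by
\begin{equation*}
CR\,|\square\, d_Y^q| + Ch^2.
\end{equation*}
Let $y$ and $\ybar$ be the first $m$ coordinates of $e$ and $\ebar$. They range over a cube of side $r$, and $|\square\, d_Y^q| \leq Ch^2(|y-\ybar|+h)^{q-2}$. If $m+q>2$, integration gives
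\begin{equation*}
\iint_{P'_h \times P'_h} |\square\, d_Y^q|\, de\,d\ebar \leq Ch^2 r^{q-2}|P_r|^2.
\end{equation*}
The same bound holds if $m=q=1$. In that case $\square\, d_Y$ is $O(h)$, and it vanishes unless $|y-\ybar| \leq Ch$.

Altogether, the terms with $\sigma^Y$ are at most $h^2(C_*R\,r^{q-2}+C)|P_r|^2$, where $C_*$ depends only on $m$, $q$, $L$, the two distances and the coordinates. Combining this with \eqref{eqn: test}, Step 3 and \eqref{eqn: gain}, we obtain
\begin{equation*}
0 \leq -c_*+C_*R+Cr^{2-q}+o(1) \quad \textrm{as } r \to 0.
\end{equation*}
This is impossible, because $q<2$ and $C_*R<c_*/2$.
\end{proof}

We can now prove the main theorem. A subset of a Riemannian manifold is always given the restriction of the Riemannian distance when it is used as the target.

\begin{Thm}\label{thm: main}
Let $X \subset M$ and $\mu$ be as in Section \ref{sec: qOT}, so that $n=\dim M \geq 2$ and $\mu$ is absolutely continuous. Let $c$ be a distortion cost of exponent $q$, and let $k=\lceil n/2 \rceil$. Assume one of the following.
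\begin{enumerate}
\item[(a)] $Y$ is a compact metric space, and $\nu$ is concentrated on a Borel set $Y_0$ with $\Haus^k(Y_0)=0$.
\item[(b)] $Y$ is a compact subset of a smooth Riemannian manifold of dimension at most $k$, $\nu$ is arbitrary, and $1 \leq q<2$.
\end{enumerate}
Then every local solution of Problem \ref{prbm: kant} is induced by a map. In particular, Problem \ref{prbm: monge} has a solution, and the two problems have the same minimum.
\end{Thm}
\begin{proof}
Suppose that a local solution is not induced by a map, and take a splitting from Lemma \ref{lem: splitting}. By Proposition \ref{prop: second variation} (A), the kernels of $Q$ and $Q'$ intersect trivially almost everywhere on $E$. Hence
\begin{equation*}
\rank Q+\rank Q' \geq n \geq 2k-1
\end{equation*}
almost everywhere. Exchanging $T$ and $T'$ if necessary and shrinking $E$, we can assume that $\rank Q \geq k$ on $E$. By Lemma \ref{lem: rank} (1), $\Haus^k(T(E))>0$. This contradicts (a), since $T(E) \subset Y_0$.

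Under (b), it follows that the manifold has dimension exactly $k$, and $k<n$ because $n \geq 2$. Since $\Haus^{k+1}(Y)=0$, Lemma \ref{lem: rank} (1) applied to $T'$ gives $\rank Q' \leq k$ almost everywhere. Shrink $E$ so that $\ker Q' \neq \{0\}$ on $E$, and apply Lemma \ref{lem: rank} (2) to $T$. The resulting splitting is excluded by Proposition \ref{prop: second variation} (B).
\end{proof}

By Example \ref{ex: costs}, the case $q=1$ contains the first theorem of the introduction. Because the conclusion holds for every solution, it also rules out oscillation of nearly optimal maps.

\begin{Cor}
Under the assumptions of Theorem \ref{thm: main}, every minimizing sequence $T_j$ for Problem \ref{prbm: monge} has a subsequence which converges in $\mu$-measure to a Monge solution.
\end{Cor}
\begin{proof}
Along a subsequence, $(\id \times T_j)_\sharp \mu$ converges weakly to a Kantorovich solution, which has the form $(\id \times T)_\sharp \mu$. Let $K$ be a compact set on which $T$ is continuous, and let $\eta>0$. The set $\{(x,y) \in K \times Y \mid d_Y(y,T(x)) \geq \eta\}$ is closed and null for the limit. Hence
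\begin{equation*}
\limsup_{j \to \infty} \mu[d_Y(T_j,T) \geq \eta] \leq \mu[X \setminus K].
\end{equation*}
The right hand side can be made arbitrarily small by Lusin's theorem.
\end{proof}

\section{The critical dimension}\label{sec: sharp}
We now show that the condition $\Haus^k(Y_0)=0$ in Theorem \ref{thm: main} (a) cannot be weakened to $\dim_H Y \leq k$.

Write $x=(x',x'') \in \R^k \times \R^{n-k}$, where $k=\lceil n/2 \rceil$. The proof above suggests looking for two destinations, the first determined by $x'$ and the second by $x''$. If this were exactly so, mass could be exchanged around rectangles for free. We therefore let each destination depend very weakly on the other group of variables as well. The dependence is too weak to add any Hausdorff dimension, and the two destinations take turns, along a lacunary sequence of scales, in preventing the exchange. The use of nonconstant functions with vanishing or prescribed derivatives on Cantor sets goes back to Whitney \cite{Whitney} and Alberti \cite{Alberti}.

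Let $K_{-1}=K_0=[0,1]$ and $a_{-1}=a_0=1$. For $j \geq 1$, divide each interval of $K_{j-2}$ into a large number of equal parts, and in each part keep the concentric closed interval of relative length $1-2^{-j}$. These are the \emph{intervals of level $j$}. Their union is $K_j$ and their common length is $a_j$. The number of parts is chosen so that
\begin{equation}\label{eqn: lacunary}
a_j \leq \min\{2^{-16j},\, a_{j-1}^{\,j},\, a_{j-2}/2\}.
\end{equation}
The sets $K'=\bigcap_{j \textrm{ even}}K_j$ and $K''=\bigcap_{j \textrm{ odd}}K_j$ have positive measure. We let $X=[0,1]^n$ with the Euclidean distance, and we let $\mu$ be the normalized Lebesgue measure on
\begin{equation*}
K=(K')^k \times (K'')^{n-k}.
\end{equation*}

Define convex functions $\theta_{\mathrm{ev}}$ and $\theta_{\mathrm{od}}$ on $[0,1]$, vanishing with their first derivatives at $0$, by
\begin{equation*}
\theta_{\mathrm{ev}}'' = \sum_{j=2,4,\dots} a_{j-1}^{1/4}\,\mathbf{1}_{K_{j-2} \setminus K_j}, \qquad \theta_{\mathrm{od}}'' = \sum_{j=1,3,\dots} a_{j-1}^{1/4}\,\mathbf{1}_{K_{j-2} \setminus K_j}.
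\end{equation*}
Both second derivatives take values in $[0,1]$. Put
\begin{gather*}
\Theta(x)=\sum_{l \leq k}\theta_{\mathrm{ev}}(x_l)+\sum_{l>k}\theta_{\mathrm{od}}(x_l), \\
\Phi_1(x)=\Theta(x)+|x'|^2, \qquad \Phi_2(x)=\Theta(x)+|x''|^2.
\end{gather*}
The maps $T_i=\nabla\Phi_i:K \to [0,3]^n$ are continuous. They are injective, because any two points of $K'$, or of $K''$, are separated by a gap. Let $Y$ be the disjoint union of $Y_1=T_1(K)$ and $Y_2=T_2(K)$. We use the $\ell^1$ distance inside each $Y_i$, and we put points of different parts at distance $3n$. Finally, let
\begin{equation*}
\pi=\tfrac12(\id \times T_1)_\sharp\mu+\tfrac12(\id \times T_2)_\sharp\mu,
\end{equation*}
and let $\nu$ be the second marginal of $\pi$.

\begin{Lem}\label{lem: dimension}
$Y$ has Hausdorff dimension $k$.
\end{Lem}
\begin{proof}
Let $j$ be odd and $\eta=a_{j+1}^{1/4}$. There are at most $1/a_j$ intervals of level $j$, and $\theta_{\mathrm{od}}'' \leq \eta$ on each of them. So $\theta_{\mathrm{od}}'(K'')$ is covered by at most $1/a_j$ intervals of length $\eta$, and $Y_1$ is covered by $C\eta^{-k}a_j^{-n}$ cubes of side $\eta$. By \eqref{eqn: lacunary}, $a_j^{-n} \leq \eta^{-4n/(j+1)}$. Hence $\dim_H Y_1 \leq k$. Using even $j$, we get $\dim_H Y_2 \leq n-k \leq k$ in the same way. The projection of $Y_1$ to the first $k$ coordinates is a bi-Lipschitz image of $(K')^k$, which gives the lower bound.
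\end{proof}

For $x,\xi \in K$ define
\begin{equation*}
s_i(x,\xi)=\Phi_i(x)-\Phi_i(\xi)-\langle \nabla\Phi_i(\xi),x-\xi \rangle, \qquad s(x,T_i(\xi))=s_i(x,\xi).
\end{equation*}
We have $s_i(x,\xi)>0$ unless $x=\xi$. The next lemma says that $s$, although very degenerate, dominates the quadratic part of the Gromov-Wasserstein cost.

\begin{Lem}\label{lem: stability}
There is a constant $C_0$ such that, for every $\pi' \in \Pi(\mu,\nu)$ and $\sigma=\pi'-\pi$,
\begin{equation*}
\iint |x-\xbar|\,d_Y(y,\ybar)\,d\sigma d\sigma \leq C_0\int s\,d\pi'.
\end{equation*}
\end{Lem}
The proof is given in Appendix \ref{sec: proof lem}.

\begin{Thm}\label{thm: sharp}
Let $n \geq 2$, and let $X,\mu,Y,\nu,\pi$ be as above, so that $\mu$ has a bounded density and $\dim_H Y=\lceil n/2 \rceil$. There is a function $f$ as in Definition \ref{def: cost} such that $\pi$ is the only Kantorovich solution for
\begin{equation*}
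c(z,\zbar)=\left( |x-\xbar|-d_Y(y,\ybar) \right)^2+f(z)+f(\zbar).
\end{equation*}
For this cost, Problem \ref{prbm: monge} has no solution.
\end{Thm}
\begin{proof}
Let $c^0=(|x-\xbar|-d_Y(y,\ybar))^2$ and $c^0_\pi=\int c^0(\cdot,\zbar)d\pi(\zbar)$. Define
\begin{equation*}
f=(C_0+1)f_0-c^0_\pi, \qquad f_0(x,y)=\begin{cases} |x'|^2-\langle x,y \rangle & y \in Y_1, \\ |x''|^2-\langle x,y \rangle & y \in Y_2. \end{cases}
\end{equation*}
The Hessian of $|x-\xbar|$ is $O(|x-\xbar|^{-1})$, the density of $\mu$ is bounded, and $n \geq 2$. Hence $D_xc^0_\pi$ and $D^2_xc^0_\pi$ are continuous on $\R^n \times Y$, and $D_xc^0_\pi$ is Lipschitz in $y$. So $f$ satisfies Definition \ref{def: cost}.

On $K \times Y$, the difference $s-f_0$ is the sum of $\Theta(x)$ and a function of $y$. Thus $\int f_0\,d\sigma=\int s\,d\pi'$ for $\sigma=\pi'-\pi$. Expanding the total cost and using Lemma \ref{lem: stability}, we get
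\begin{equation*}
\C(\pi')-\C(\pi)=2(C_0+1)\int s\,d\pi'-2\iint |x-\xbar|\,d_Y\,d\sigma d\sigma \geq 2\int s\,d\pi'.
\end{equation*}
The last integral vanishes only if $\pi'$ is concentrated on the graphs of $T_1$ and $T_2$. These maps are injective and have disjoint images, so the second marginal then forces $\pi'=\pi$.

Plans induced by maps are weakly dense in $\Pi(\mu,\nu)$, since $\mu$ has no atoms. A Monge solution would therefore induce a Kantorovich solution, but $\pi$ is not induced by a map.
\end{proof}

\begin{Rmk}
Theorem \ref{thm: sharp} concerns the class of distortion costs with general metric targets. It does not decide what happens when $f=0$, or when $Y$ is a smooth manifold with $\lceil n/2 \rceil<\dim Y<n$.
\end{Rmk}

\newpage

\begin{appendices}

\section{Classical facts}\label{sec: classical}
We have used the following standard results.
\begin{itemize}
\item For a continuous cost $c(x,y)$ on compact metric spaces, there are continuous $\psi$ and $\phi=\min_y\{c(\cdot,y)-\psi(y)\}$ such that $c=\phi+\psi$ on the support of every optimal plan \cite[Theorem 5.10]{Villani}.
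\item If $\mu$ has no atoms and the spaces are compact subsets of a Euclidean space, then plans induced by maps are weakly dense in $\Pi(\mu,\nu)$ \cite[Theorem 1.32]{Santambrogio}. The space $Y$ of Section \ref{sec: sharp} is homeomorphic to such a set.
\item A Borel family of probability measures $\pi_x$ on a compact metric space can be written as $T(x,\cdot)_\sharp dt$, with $T$ jointly Borel and $t \in [0,1]$ \cite[Lemma 3.22]{Kallenberg}.
\item A convex function has a second order expansion almost everywhere, and a Lipschitz map agrees with a $C^1$ map outside a set of arbitrarily small measure \cite[Chapter 6]{EG}.
\end{itemize}

We also record the properties of the distance function.

\begin{Lem}\label{lem: distance}
Let $u=d_X^q$ with $q \geq 1$. Each point of $X$ lies in a coordinate ball $B$ with the following properties.
\begin{enumerate}
\item[(1)] For two pairs of points of $B$ which lie within $O(h)$ of $x$ and of $\xbar$ respectively, $|\square u| \leq Ch^2(|x-\xbar|+h)^{q-2}$. Moreover, as $x,\xbar \to x_0 \in B$ with $\zeta=x-\xbar \neq 0$,
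\begin{equation}\label{eqn: mixed hessian}
D_xD_{\xbar}u\,[v,\vbar]=-q|\zeta|^{q-2}\left( \langle v,\vbar \rangle+(q-2)\frac{\langle \zeta,v \rangle\langle \zeta,\vbar \rangle}{|\zeta|^2}+o(1)|v||\vbar| \right),
\end{equation}
where the inner product is the Riemannian one at $x_0$.
\item[(2)] For each $\xbar \in X$, the function $u(\cdot,\xbar)$ is Lipschitz on $B$, and it is either semiconvex or semiconcave on $B$. The constants do not depend on $\xbar$.
\end{enumerate}
Part (1) is local, and holds on any Riemannian manifold of positive dimension.
\end{Lem}
\begin{proof}
(1): Near the diagonal, $d_X^2$ is smooth. It equals the squared Riemannian length of $\zeta$ at $x$, up to a smooth function which vanishes to third order on the diagonal. Differentiating $(d_X^2)^{q/2}$ gives \eqref{eqn: mixed hessian} and $|D_xD_{\xbar}u| \leq C|\zeta|^{q-2}$. This bounds $\square u$ when $|\zeta| \geq Ch$. In the remaining case, all four values of $u$ are $O(h^q)$.

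(2): In the embedded case, $d_X(\cdot,\xbar)$ is a supremum of functions with uniformly bounded second derivatives, so it is semiconvex. In the Riemannian case, it is geodesically convex on a small ball $B$ when $\xbar$ lies in a small fixed neighborhood of $\overline B$. Being Lipschitz, it is then semiconvex in coordinates. For the other $\xbar \in X$, it is bounded below on $B$ and uniformly semiconcave, by Hessian comparison (see \cite{MM}). In each case, the property passes to the $q$-th power.
\end{proof}

\section{Proof of Lemma \ref{lem: stability}}\label{sec: proof lem}
\begin{proof}
Identify $Y_i$ with $K$ through $T_i$. Then $\pi'$ becomes a pair of measures $\pi_1',\pi_2'$ on $K \times K$. Each has second marginal $\mu/2$, and their first marginals add up to $\mu$. Let $\sigma_i$ be the restriction of $\sigma$ to $X \times Y_i$. Its second marginal is zero, and for bounded Borel functions $g$ and $\beta$,
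\begin{gather}
\int g\,d\sigma_i=\int \big( g(x,\xi)-g(\xi,\xi) \big)d\pi_i', \label{eqn: sigma i} \\
\int \big( \beta(x)-\beta(\xi) \big)d\pi_1'=-\int \big( \beta(x)-\beta(\xi) \big)d\pi_2'. \label{eqn: transfer}
\end{gather}
Write $s_1=|x'-\xi'|^2+s_0$ and $s_2=|x''-\xi''|^2+s_0$, where
\begin{equation*}
s_0(x,\xi)=\Theta(x)-\Theta(\xi)-\langle \nabla\Theta(\xi),x-\xi \rangle.
\end{equation*}
Let $\gamma_{il}(x_l)$ be the $l$-th coordinate of $\nabla\Phi_i(x)$, and let $[\xi_l,x_l]$ denote the interval between $\xi_l$ and $x_l$. Then $0 \leq \gamma_{il}' \leq 3$ and
\begin{equation}\label{eqn: bregman}
s_i(x,\xi)=\sum_{l=1}^n\int_{[\xi_l,x_l]}|x_l-t|\,\gamma_{il}'(t)\,dt.
\end{equation}
The analogous formula holds for $s_0$.

We call $x'$ the even block and $x''$ the odd block of $x$. For $x \in K$ and $j \geq 0$, let $[x]_j$ be the block with the parity of $j$, with each coordinate replaced by the center of its interval of level $j$.

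\medskip
\emph{Step 1. Separation.} Suppose that $x$ and $\xi$ differ in a given block. Let $j_0 \geq 1$ be the first level of that parity with $[x]_{j_0} \neq [\xi]_{j_0}$, and let $\Delta$ be $a_{j_0}$ plus the $\ell^\infty$ distance between the two blocks. We claim that the part of $s_0(x,\xi)$ coming from this block is at least
\begin{equation}\label{eqn: separation}
C^{-1}a_{j_0-1}^{1/2}\,\Delta^2.
\end{equation}
Let $d$ be the largest value of $|x_l-\xi_l|$ among the coordinates of the block which lie in different intervals of level $j_0$. Then $d \geq 2^{-j_0}a_{j_0}$, so $\Delta \leq 2^{j_0+1}d$. For the maximizing $l$, the points $x_l$ and $\xi_l$ lie in the same interval of level $j_0-2$. Hence $[\xi_l,x_l]$ meets $K_{j_0-2} \setminus K_{j_0}$ in a set of measure at least $2^{-j_0-1}d$. The contribution of this coordinate to $s_0$ is therefore at least
\begin{equation*}
\tfrac12 a_{j_0-1}^{1/4}\left( 2^{-j_0-1}d \right)^2 \geq 2^{-4j_0-5}a_{j_0-1}^{1/4}\,\Delta^2.
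\end{equation*}
Since $a_{j_0-1}^{1/4} \leq 2^{-4(j_0-1)}$ by \eqref{eqn: lacunary}, the claim follows.

\medskip
\emph{Step 2. Decomposition of a test function.} Let $0<r \leq 1$. Let $W$ be a cube of side $2r$, and let $W^*$ be the concentric cube of side $4r$. Let $G \in C^2([0,1]^n)$ vanish outside $W$ and satisfy $|D^jG| \leq r^{-j}$ for $j=0,1,2$. Fix $i$ and $l$, and let $H=H_0 \circ \gamma_{il}$, where $H_0$ is $C^1$ and $\|H_0\|_{H^1(0,3)} \leq 1$. Then $|H| \leq C$ and $\|H'\|_{L^2} \leq C$. Put
\begin{equation*}
u(x)=G(x)H(x_l), \qquad \rho(x)=1+r\,\mathcal{M}H'(x_l),
\end{equation*}
where $\mathcal{M}$ is the Hardy-Littlewood maximal operator and $H'$ is extended by zero. By the maximal inequality,
\begin{equation}\label{eqn: weight}
\int_{W^*}\rho^2 d\mu \leq Cr^n.
\end{equation}

If $t_1,t_2$ are within $d$ of $x_l$, then $|H(t_1)-H(t_2)| \leq 2d\,\mathcal{M}H'(x_l)$. Consequently, a difference of $u$ in one block, between two values within $d$ of that block of $x$, is at most $C\rho(x)d/r$. A mixed difference of $u$ in the two blocks, between values within $d_1$ and $d_2$ of the respective blocks of $x$, is at most $C\rho(x)d_1d_2/r^2$.

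We claim that $u=\alpha_1+\alpha_2$ on $K$, where $\alpha_1$ and $\alpha_2$ vanish outside $W^*$ and
\begin{equation}\label{eqn: decomposition}
|\alpha_\iota(x)-\alpha_\iota(\xi)| \leq Cr^{-5/4}\min\{\rho(x),\rho(\xi)\}\,s_\iota(x,\xi)^{1/2}, \qquad \iota=1,2.
\end{equation}
Let $J \geq 1$ be the least integer with $a_{J-1} \leq r$. Let $x^j$ be the point whose blocks are $[x]_j$ and $[x]_{j-1}$. Define
\begin{equation*}
u_J(x)=u(x^J), \qquad u_j(x)=u(x^j)-u(x^{j-1}) \quad (j>J).
\end{equation*}
Let $\alpha_1$ be the sum of the $u_j$ with $j$ even, and $\alpha_2$ the sum of those with $j$ odd. The series converge uniformly, since $u$ is H\"older continuous, and $\alpha_1+\alpha_2=u$. For $j \geq J$, the point $x^j$ is within $a_{J-1} \leq r$ of $x$ in each coordinate, so both functions vanish outside $W^*$.

Suppose first that $x$ and $\xi$ differ only in the odd block, with $j_0$ and $\Delta$ as in Step 1. For even $j$, the function $u_j$ depends on the odd block only through $[x]_{j-1}$. So $u_j(x)=u_j(\xi)$ unless $j>j_0$. If $j>j_0$ and $j>J$, then $u_j(x)-u_j(\xi)$ is a mixed difference of $u$, of size at most $C\rho(x)\Delta\,a_{j-2}/r^2$. The sum of these terms is at most
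\begin{equation*}
C\rho(x)\Delta\,r^{-2}\min\{r,a_{j_0-1}\} \leq C\rho(x)\,r^{-5/4}a_{j_0-1}^{1/4}\,\Delta.
\end{equation*}
If $j=J>j_0$, the difference is at most $C\rho(x)\Delta/r$. This obeys the same bound, because $r<a_{J-2} \leq a_{j_0-1}$ in that case. Thus
\begin{equation*}
|\alpha_1(x)-\alpha_1(\xi)| \leq C\rho(x)\,r^{-5/4}a_{j_0-1}^{1/4}\,\Delta.
\end{equation*}
Since $\alpha_2=u-\alpha_1$, the same estimate holds for $\alpha_2$ with the additional term $C\rho(x)|x''-\xi''|/r$. If $x$ and $\xi$ differ only in the even block, the roles of $\alpha_1$ and $\alpha_2$ are exchanged.

For general $x$ and $\xi$, change first the block which does not contain the index $l$, and then the other block. As $\rho$ depends only on the $l$-th coordinate, both changes are estimated with the weight $\rho(x)$. Starting from $\xi$ instead gives the weight $\rho(\xi)$. The lower bound \eqref{eqn: separation} is symmetric in the two points, so \eqref{eqn: decomposition} follows.

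\medskip
\emph{Step 3. A local estimate.} Let
\begin{equation*}
S(W)=\sum_{\iota=1}^2\int_{\{x \in W^* \textrm{ or } \xi \in W^*\}}s_\iota\,d\pi_\iota'.
\end{equation*}
We show that
\begin{equation}\label{eqn: local}
\left( \int G(x)H(\xi_l)\,d\sigma_i \right)^2 \leq Cr^{n-5/2}S(W).
\end{equation}
By \eqref{eqn: sigma i}, the integral equals $I_1-I_2$, where
\begin{equation*}
I_1=\int \big( u(x)-u(\xi) \big)d\pi_i', \qquad I_2=\int G(x)\big( H(x_l)-H(\xi_l) \big)d\pi_i'.
\end{equation*}
By \eqref{eqn: transfer},
\begin{equation*}
\pm I_1=\int \big( \alpha_1(x)-\alpha_1(\xi) \big)d\pi_1'-\int \big( \alpha_2(x)-\alpha_2(\xi) \big)d\pi_2'.
\end{equation*}
The integrands vanish unless $x$ or $\xi$ lies in $W^*$, and we use \eqref{eqn: decomposition} with the weight at such a point. All marginals of $\pi_1'$ and $\pi_2'$ are at most $\mu$. So the Cauchy-Schwarz inequality and \eqref{eqn: weight} give $I_1^2 \leq Cr^{n-5/2}S(W)$.

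For $I_2$, let $A_t=\{(x,\xi) \mid x \in W,\ t \in [\xi_l,x_l]\}$. Under the restriction of $\pi_i'$ to $\{x \in W\}$, the coordinate $x_l$ has density at most $Cr^{n-1}$. Hence
\begin{equation*}
\pi_i'[A_t]^2 \leq Cr^{n-1}\int_{A_t}|x_l-t|\,d\pi_i'.
\end{equation*}
We have $|I_2| \leq \int|H'(t)|\,\pi_i'[A_t]\,dt$ and $\int H_0'(\gamma_{il})^2\gamma_{il}'\,dt \leq 1$. By the Cauchy-Schwarz inequality and \eqref{eqn: bregman},
\begin{equation*}
I_2^2 \leq \int_0^1\gamma_{il}'(t)\,\pi_i'[A_t]^2dt \leq Cr^{n-1}S(W).
\end{equation*}
This proves \eqref{eqn: local}.

\medskip
\emph{Step 4. Summation over scales.} Fix a nonzero smooth radial function $\chi$ supported in the unit ball, and let $\chi_{r,w}(x)=\chi((x-w)/r)$. By scaling and Euclidean invariance, there is $c_\chi>0$ such that
\begin{equation}\label{eqn: kernel}
|x-\xbar|=c_\chi\int_0^\infty\int_{\R^n}\big( \chi_{r,w}(x)-\chi_{r,w}(\xbar) \big)^2\,\frac{dw\,dr}{r^n}.
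\end{equation}
The function $3n-d_Y$ vanishes between $Y_1$ and $Y_2$. On $Y_i \times Y_i$ it equals $\sum_l\Gamma_{il}$, where $\Gamma_{il}=3-|\gamma_{il}(\xi_l)-\gamma_{il}(\overline{\xi}_l)|$. Since $\sigma$ has zero first marginal and each $\sigma_i$ has zero second marginal, we obtain
\begin{equation}\label{eqn: sum}
\iint |x-\xbar|\,d_Y\,d\sigma d\sigma=2c_\chi\sum_{i,l}\int_0^\infty\int_{\R^n}F_{il}(r,w)\,\frac{dw\,dr}{r^n},
\end{equation}
where $F_{il}(r,w)=\iint\chi_{r,w}(x)\chi_{r,w}(\xbar)\,\Gamma_{il}\,d\sigma_id\sigma_i$.

For a signed measure $\tau$ on $[0,3]$, we have
\begin{align*}
\iint\left( 3-|t-\overline t| \right)d\tau d\tau&=\int_0^3\left( \tau\big[[0,t]\big]^2+\tau\big[(t,3]\big]^2 \right)dt \\
&\leq C\sup_{\|H_0\|_{H^1} \leq 1}\left( \int H_0\,d\tau \right)^2.
\end{align*}
Apply this to the image of $\chi_{r,w}(x)\sigma_i$ under $(x,\xi) \mapsto \gamma_{il}(\xi_l)$.

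If $r \leq 1$, then \eqref{eqn: local} gives $F_{il}(r,w) \leq Cr^{n-5/2}S(W)$, where $W$ is centered at $w$. Moreover $\int S(W)\,dw \leq Cr^n\int s\,d\pi'$.

If $r>1$, then $F_{il}(r,w)=0$ unless $|w| \leq Cr$. Subtracting a constant from $\chi_{r,w}$ does not change $F_{il}$, and $r(\chi_{r,w}-\chi_{r,w}(0))$ is bounded in $C^2([0,1]^n)$. So \eqref{eqn: local} at scale one, with $W \supset [0,1]^n$, gives $F_{il}(r,w) \leq Cr^{-2}\int s\,d\pi'$.

Therefore \eqref{eqn: sum} is at most
\begin{equation*}
C\left( \int_0^1r^{n-5/2}dr+\int_1^\infty r^{-2}dr \right)\int s\,d\pi',
\end{equation*}
and both integrals in $r$ are finite because $n \geq 2$.
\end{proof}

\end{appendices}
\end{document}
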